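# Order Barriers for Discounted Rewards in Reinforcement Learning from Linear Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a discounted reward with finite memory can represent the maximal probability of satisfying a linear temporal logic (LTL) specification in an unknown Markov decision process (MDP). A reward scheme achieves order $k$ if, with all discount factors at most $\gamma$, its optimal values are within $(1-\gamma)^{k-o(1)}$ of the maximal Büchi probabilities in every finite MDP. The two-discount scheme of Bozkurt, Wang, Zavlanos and Pajic can be tuned to order $1/2$, and we show that no deterministic finite memory improves on it. Randomized memory gives every order. For an integer $k\ge1$, the number of memory states needed for order $k$ is (i) exactly $3k$, (ii) between $k^2$ and $4k^2$ if rewards must be nonnegative, and (iii) exactly $2k$ if only Markov chains are considered. We illustrate the schemes on two case studies solved in closed form.

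## I. Introduction

Control synthesis for an LTL specification on an MDP reduces, through a product with a suitable automaton, to visiting a set $B$ of accepting states infinitely often [1], [2]. When the transition probabilities are unknown, this Büchi objective can be replaced by a reward and passed to a model-free reinforcement learning (RL) algorithm [3].

Bozkurt et al. [4] do this with two discount factors. An accepting state pays $1-\gamma_B$ and discounts by $\gamma_B$, while any other state pays nothing and discounts by $\gamma$. The values tend to the satisfaction probabilities if $\gamma_B\to1$ and $(1-\gamma)/(1-\gamma_B)\to0$. Their proof has two error terms, of sizes $1-\gamma_B$ and $(1-\gamma)/(1-\gamma_B)$. Balancing them leaves a bias of size $\sqrt{1-\gamma}$, so accuracy $\varepsilon$ calls for an effective horizon $1/(1-\gamma)$ of size $\varepsilon^{-2}$. Is the square root necessary, and if not, how much memory does it take to remove it?

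Later reward designs do not answer this question. Dropping the discount outside $B$ removes the second error term [5], [6], but it also removes the contraction, and the Bellman equation can then have several solutions [7]. Shao and Kwiatkowska [8] sharpen the choice of parameters and add a deterministic counter of accepting visits; their analysis retains both error terms. Exact translations exist for average rewards [9], but not for discounted ones [10]. To our knowledge, no earlier discounted scheme with a fixed finite memory has been shown to beat the square root, and no lower bound relates memory to bias.

In this paper, we answer the question for reward machines [11] that read the acceptance signal, allowing random memory updates [12] and state-dependent discounts. The square root is optimal for every deterministic machine. Randomization breaks this barrier, and negative rewards reduce the memory needed for order $k$ from quadratic to exactly $3k$ states. The optimal machine charges a deposit for a late visit to $B$ and repays it double if the visits continue. Our lower bounds allow unbounded rewards and arbitrary dependence on $\gamma$.

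Several ingredients come from elsewhere. Tang et al. [13] use sums of geometric times for higher-order approximation of the cumulative reward of a fixed policy. The rescaling in Lemma 1 is the Hoffman–Veinott transformation [14]. The benefit of randomization in finite-memory testing goes back to Hellman and Cover [15]. Our determinant estimates are in the spirit of the lower bounds of Leighton and Rivest [16].

Sec. II defines reward schemes and their order. Sec. III contains the constructions and lower bounds, Sec. IV the case studies, and Sec. V the conclusion.

## II. Preliminaries and Problem Statement

### A. Markov Decision Processes and Büchi Objectives

As in [4, Theorem 1], we work with an arbitrary finite MDP $\mathcal M=(S,A,P,B)$ with accepting states $B\subseteq S$. Our constructions therefore apply to the product MDP of any LTL formula. A Markov chain (MC) is an MDP with one action in each state, and BSCC stands for bottom strongly connected component. The *letter* $\ell(s)$ of a state is $1$ if $s\in B$ and $0$ otherwise. We write
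$$p(s)=Pr_{\max}(s\models\square\lozenge B).$$

We use the following standard facts [1], [17]. Büchi, reachability and discounted objectives admit memoryless policies that are optimal from all states. Under any policy, $p(s_t)$ is a supermartingale. A path of a finite MC almost surely enters a BSCC and visits all its states infinitely often.

### B. Reward Schemes

Throughout, $\eta=1-\gamma$.

**Definition 1.** A *reward scheme* has a set $U$ of $m$ memory states and an initial state $u_0$. For every $\gamma$ close to $1$ and each letter $b\in\{0,1\}$, it specifies a vector $r_b\in\mathbb R^U$ and a nonnegative $U\times U$ matrix $M_b$ with row sums at most $\gamma$. The scheme is *deterministic* if each row has at most one nonzero entry, and *nonnegative* if $r_0,r_1\ge0$.

Suppose the memory is $u$ and the MDP enters a state with letter $b$. The agent receives $r_b(u)$, the future is discounted by the sum of the row $M_b(u,\cdot)$, and the next memory state is drawn in proportion to that row. The agent observes the memory. Its optimal values are the unique solution of
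$$v(s,u)=\max_a\sum_{s'}P(s,a,s')\Big[r_{\ell(s')}(u)+\sum_{u'}M_{\ell(s')}(u,u')\,v(s',u')\Big].\tag{1}$$
We put $v^\gamma(s)=v(s,u_0)$ and call $v^\gamma(s)-p(s)$ the *bias* at $s$.

The scheme of [4] has $m=1$, $M_0=\gamma$, $M_1=\gamma_B$, $r_0=0$ and $r_1=1-\gamma_B$. We read the letter of the state being entered, as is usual for reward machines. For that scheme, this only omits the initial state from the return.

### C. Problem Statement

**Definition 2.** The *order* of a scheme is the supremum of the exponents $e>0$ such that, in every finite MDP,
$$\max_s|v^\gamma(s)-p(s)|=O(\eta^e)\quad\text{as }\gamma\to1,\tag{2}$$
or $0$ if there is no such exponent. The constant may depend on the MDP. The *order on MCs* is defined by requiring (2) only for MCs.

The memory size stays fixed as $\gamma\to1$, so the learner's table does not grow with the horizon.

**Problem 1.** Find the highest order of a reward scheme with $m$ memory states.

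## III. RL-Based Synthesis with Higher-Order Rewards

Any scheme can be learned by Algorithm 1, which updates all memory states from each sample, as in [11]. Its expected update is a $\gamma$-contraction in the maximum norm. It therefore converges almost surely to the action values of (1), provided the step sizes of each pair $(s,a)$ have infinite sum and finite sum of squares [18].

> **Algorithm 1: Q-learning with a reward scheme**
>
> 1. Initialize $Q(s,u,a)$.
> 2. For each observed transition $(s,a,s')$, let $b=\ell(s')$ and, for every $u\in U$, set
> $$Q(s,u,a)\leftarrow(1-\alpha)Q(s,u,a)+\alpha\Big[r_b(u)+\sum_{u'}M_b(u,u')\max_{a'}Q(s',u',a')\Big].$$
> 3. Return $Q(\cdot,u_0,\cdot)$.

Our main result describes how accurate the limit can be.

**Theorem 1.** *The highest order attainable with $m$ memory states is:*

- *(a) exactly $1/2$ for deterministic schemes, for every $m$;*
- *(b) between $\lfloor\sqrt m\rfloor/2$ and $\lfloor\sqrt m\rfloor$ for nonnegative schemes;*
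- *(c) between $\lfloor m/3\rfloor$ and $m/3$ for arbitrary schemes if $m\ge3$, and less than $1$ if $m\le2$;*
- *(d) exactly $m/2$ on MCs, with or without negative rewards.*

*In particular, for every integer $k\ge1$, the least number of memory states giving order at least $k$ is $3k$ on MDPs and $2k$ on MCs.*

We first construct the schemes and then establish the barriers.

### A. Design of the Reward Schemes

It is easier to design undiscounted *stopping machines*. On each letter, such a machine pays a reward and then randomly updates its state or stops. It is described by substochastic matrices $\tilde M_b$ and expected rewards $\tilde r_b$.

**Lemma 1.** *Suppose the states of a stopping machine have levels in $\{0,\dots,L-1\}$, with $u_0$ at level $0$. Suppose the level never decreases, and at each step the machine rises in level or stops with probability at least $\lambda=L\eta$. Then a scheme with the same states has the same optimal values at $u_0$. Its rewards are those of the machine multiplied by factors in $[1,3]$.*

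*Proof.* Let $h(u)=(1-1/L)^{\mathrm{level}(u)}\in[1/3,1]$, with $0^0=1$. Then $\tilde M_bh\le(1-\lambda/L)h=\gamma h$. Set
$$M_b(u,u')=\tilde M_b(u,u')\frac{h(u')}{h(u)},\qquad r_b(u)=\frac{\tilde r_b(u)}{h(u)}.$$
The row sums are at most $\gamma$. The machine stops in bounded expected time under all policies, so its optimal values satisfy its Bellman equation. Dividing that equation by $h(u)$ gives (1), and $h(u_0)=1$. ∎

Our machines use two independent coins, with $\lambda\le\mu\le1$. At every step, a *tick* occurs with probability $\lambda$. A tick on the letter $0$ is called a *miss*. On the letter $1$, a *mark* occurs with probability $\mu$. We say that these events occur *at* the MDP state being entered.

The error bounds involve two constants of the MDP. Let $Z=\{s:p(s)=1\}$. For $c\in B\setminus Z$, the maximal probability $\rho_c$ of returning to $c$ is less than $1$, since otherwise $c$ could be visited infinitely often almost surely. Fix
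$$N\ge\max\Big\{1,\sum_{c\in B\setminus Z}\frac1{1-\rho_c}\Big\}.$$

Next, fix a memoryless policy $\pi^*$ attaining $p$. Let $R$ be the union of its BSCCs that are disjoint from $B$, so that a path from $s$ avoids $R$ with probability $p(s)$. Let $T\ge1$ bound, from every state under $\pi^*$, the expected time to the next visit to $B\cup R$ and the expected time to reach a BSCC.

**Lemma 2.** *The following hold from every state $s$.*

- *(i) Under any policy, at least $k$ marks occur outside $Z$ with probability at most $(N\mu)^k$.*
- *(ii) Under any policy, no mark ever occurs with probability at least $(1-N\mu)(1-p(s))$.*
- *(iii) Under $\pi^*$, a miss outside $R$ occurs before any mark with probability at most $\lambda T/\mu$, and before any letter $1$ with probability at most $\lambda T$.*
- *(iv) Under $\pi^*$, at least $k$ ticks occur outside the BSCCs with probability at most $(\lambda T)^k$.*

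*Proof.* (i) The expected number of visits to $B\setminus Z$ is at most $N$. After any history, one more mark outside $Z$ thus has probability at most $N\mu$. Apply this $k$ times.

(ii) We may assume $N\mu<1$. Obtaining a mark is a reachability objective, so it suffices to consider memoryless policies. Let $E$ be the event that the path avoids $Z$. Then $Pr(E)\ge1-p(s)$, since from $Z$ the objective can be met almost surely. For $c\in B\setminus Z$, the Markov property gives
$$Pr(E\text{ and }c\text{ is entered at least }n\text{ times})\le\rho_c^{\,n-1}Pr(E).$$
Summing over $n$ and $c$ shows that $Pr(E\text{ and a mark occurs})\le N\mu\,Pr(E)$.

(iii) Each successive visit to $B\cup R$ takes at most $T$ steps in expectation. With probability at least $\mu$, it produces a mark or lies in $R$. The expected time until this happens is therefore at most $T/\mu$, and the expected number of ticks in that time is at most $\lambda T/\mu$. The second claim is the case $\mu=1$.

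(iv) From any state, the expected number of ticks outside the BSCCs is at most $\lambda T$. Apply this $k$ times. ∎

**The grid machine** counts misses and marks. It stops with reward $1$ at the $k$-th mark or with reward $0$ at the $k$-th miss, whichever comes first. It has $k^2$ states. Its level is the sum of the two counts, so $L=2k-1$. For $k=1$ it is the scheme of [4], with $\gamma_B=1-\mu$.

**Lemma 3.** *For the grid machine,*
$$-(4\lambda T/\mu)^k\le v^\gamma(s)-p(s)\le(N\mu)^k.$$

*Proof.* To be paid, the agent must visit $Z$, which has probability at most $p(s)$, or collect $k$ marks outside $Z$. Lemma 2(i) gives the upper bound.

Under $\pi^*$, a path avoiding $R$ has infinitely many marks almost surely. List its misses and marks in time order. If it is not paid, at least $k$ of the first $2k-1$ entries are misses outside $R$. By Lemma 2(iii) and the strong Markov property, this has probability at most $\binom{2k-1}{k}(\lambda T/\mu)^k$. ∎

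**The deposit machine** has three consecutive phases of $k$ states each, so $L=3k$.

1. *Delay.* Count ticks. At the $k$-th tick, begin the watch phase.
2. *Watch.* Count misses, and stop at the $k$-th. If a letter $1$ comes first, give reward $-1$ (the deposit) and begin the test phase.
3. *Test.* Count misses afresh, and stop at the $k$-th. If a mark comes first, give reward $2$ and stop.

**Lemma 4.** *If $N\mu\le1/2$, the deposit machine satisfies*
$$0\le p(s)-v^\gamma(s)\le4(\lambda T/\mu)^k.$$

*Proof.* Suppose the deposit is charged on entering $s'$. By Lemma 2(ii), the conditional expected total reward is at most
$$-1+2\Big(1-\frac{1-p(s')}2\Big)=p(s').$$
If the deposit is never charged, the total is $0$. Since $p(s_t)$ is a nonnegative supermartingale, optional stopping gives $v^\gamma(s)\le p(s)$.

Under $\pi^*$, compare the total reward with the indicator that the path avoids $R$. The reward can be smaller in three ways.

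- The watch phase ends with $k$ misses outside $R$. This loses at most $1$ and has probability at most $(\lambda T)^k$, by Lemma 2(iii).
- The test phase ends with $k$ misses outside $R$. This loses at most $2$ and has probability at most $(\lambda T/\mu)^k$, again by Lemma 2(iii).
- The deposit is charged on a path that later enters $R$. This loses at most $1$. It requires $k$ ticks outside the BSCCs, so it has probability at most $(\lambda T)^k$, by Lemma 2(iv).

Adding the three losses proves the bound. ∎

**Lemma 5.** *For every $m$, some nonnegative scheme with $m$ states has order at least $m/2$ on MCs.*

*Proof.* For $m=2k$, use only the delay and watch phases, and stop with reward $1$ when the watch phase reads a $1$. As in Lemma 4, a path that enters $R$ is paid with probability at most $(\lambda T)^k$. The same bound holds for the event that the path avoids $R$ and is not paid.

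For $m=2k+1$, insert one state between the two phases. It stops with reward $1$ at a mark and begins the watch phase at a miss. If $k=0$, the miss stops the machine. A false payment now needs one further mark or miss outside the BSCCs, so the two error probabilities are at most
$$(\lambda T)^k(\lambda+\mu)T\quad\text{and}\quad(\lambda T)^k\lambda T/\mu.$$
Take $\mu=\sqrt\lambda$. In both cases, apply Lemma 1 with $L=m$. ∎

### B. Order Barriers for Büchi Conditions

We begin with deterministic memory, where four input words suffice.

**Lemma 6.** *For each $m$ there is a finite family of MCs such that, for every $\gamma$, every deterministic scheme with $m$ states has absolute bias at least $\sqrt\eta/4$ on one of them.*

*Proof.* View the memory as a deterministic automaton, choosing arbitrary successors for zero rows. In a reachable bottom component, take a state $u$ on a cycle of zeros. There are words $w,y,z$ of length at most $m$ such that $w$ leads from $u_0$ to $u$, both $y$ and $z$ lead from $u$ to $u$, $y$ is a nonempty word of zeros, and $z$ begins with $1$.

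Let $J_1,\dots,J_4$ be the returns of
$$wy^\omega,\qquad wzy^\omega,\qquad wz^\omega,\qquad w(yz)^\omega.$$
These words are produced by MCs with satisfaction probabilities $0,0,1,1$, from a finite family depending only on $m$. Let $\Gamma_y,\Gamma_z\le\gamma$ be the total discounts along the two loops. Unrolling the loops gives
$$J_2-J_1=(1-\Gamma_z)(J_3-J_1),$$
$$(1-\Gamma_y)(J_4-J_1)=\Gamma_y(1-\Gamma_z)(J_3-J_4).$$

Suppose all four absolute biases are at most $\varepsilon\le1/4$. The first identity gives $1-\Gamma_z\le4\varepsilon$. The second then gives $\eta\le1-\Gamma_y\le16\varepsilon^2$. ∎

For Lemmas 7–10, fix a scheme and an exponent $e>0$, and put $\varepsilon=\eta^e$. All estimates are for small $\eta$, with constants independent of $\eta$.

For $x\in[0,1]^U$, consider feeding the scheme the letter $1$ with probability $x_u$ whenever its memory is $u$. Let $M_x$ and $r_x$ be the corresponding row-wise mixtures, and let
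$$V^x=(I-M_x)^{-1}r_x.$$
A scalar in place of $x$ denotes a constant vector. Independent letters are produced by a two-state MC, so (2) on MCs implies
$$V^0(u_0)=O(\varepsilon),\qquad V^t(u_0)=1+O(\varepsilon)\quad\text{for each fixed }t\in(0,1].\tag{3}$$

For $K\subseteq U$, let $M_x[K]$ be the principal submatrix on $K$, and put
$$G_K(x)=(I-M_x[K])^{-1},\qquad D_K(x)=\det(I-M_x[K]),\qquad D_\emptyset=1.$$

**Lemma 7.** *For $K'\subseteq K\subseteq U$ and $x\in[0,1]^U$,*
$$D_K(x)\ge\eta^{|K\setminus K'|}D_{K'}(x)>0,\qquad D_K(x)\le2^mD_K(\tfrac12).\tag{4}$$
*If $u_0\in K$, the vectors $c_0,c_1\in\mathbb R^U$ are nonnegative with mixture $c_x$, and $z_K(x)=(G_K(x)c_x|_K)(u_0)$, then*
$$D_K(x)z_K(x)\le2^mD_K(\tfrac12)z_K(\tfrac12).\tag{5}$$

*Proof.* By Cramer's rule, $D_{K\setminus\{u\}}(x)/D_K(x)=G_K(x)(u,u)$, which lies in $[1,1/\eta]$. This proves the first part of (4).

A determinant is affine in each row, and row $u$ depends only on $x_u$. Hence $D_K$ is affine in each coordinate. So is $D_Kz_K$, again by Cramer's rule. Such a function attains its maximum at a vertex of the cube, and its value at the center is the average over the $2^m$ vertices. Both functions are nonnegative, which gives the remaining bounds. ∎

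**Lemma 8.** *If (2) holds on MCs, then*
$$D_U(\tfrac12)=O(\varepsilon)\tag{6}$$
*and $2e\le m$.*

*Proof.* The MC that produces $n$ fair random letters followed by zeros has satisfaction probability $0$. Its value is $V^{1/2}(u_0)-a_n$, where
$$a_n=\big(M_{1/2}^n(V^{1/2}-V^0)\big)(u_0).$$
Thus $a_n=1+O(\varepsilon)$ for $0\le n\le m$. Let $\sum_n\chi_nt^n$ be the characteristic polynomial of $M_{1/2}$. Its roots lie in the unit disc, so $\sum_n|\chi_n|\le2^m$. The Cayley–Hamilton theorem gives $\sum_n\chi_na_n=0$. Therefore
$$D_U(\tfrac12)=\sum_n\chi_n=\sum_n\chi_n(1-a_n)=O(\varepsilon).$$

By Cramer's rule, $H(t)=D_U(t)(1-V^t(u_0))$ is a polynomial of degree at most $m$. By (3), (4) and (6), it is $O(\varepsilon^2)$ at the $m+1$ points $t=i/(m+1)$, $1\le i\le m+1$. Lagrange interpolation gives $H(0)=O(\varepsilon^2)$. But (3) and (4) also give $H(0)\ge\eta^m/2$. Hence $2e\le m$. ∎

The remaining barriers use MDPs in which the agent chooses the letters. If the choice is free, then $p=1$, and the optimal values $V\in\mathbb R^U$ satisfy
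$$V=\max\{r_0+M_0V,\ r_1+M_1V\}.$$
If at most $n$ ones are allowed, then $p=0$, and the optimal values satisfy $F_0=V^0$ and
$$F_n=\max\{r_0+M_0F_n,\ r_1+M_1F_{n-1}\}.$$
Maxima are coordinatewise. Clearly $V^x\le V$ and $F_n\le V$. These MDPs are finite, so (2) implies
$$V(u_0)=1+O(\varepsilon),\qquad F_n(u_0)=O(\varepsilon)\quad\text{for each fixed }n.\tag{7}$$

The next proof separates the memory states where a single visit to $B$ is profitable from those where it is not. Each part contributes a factor $\varepsilon$ to the determinant, and (6) contributes a third.

**Lemma 9.** *If (2) holds on all MDPs, then $3e\le m+m\max\{0,1-e\}$.*

*Proof.* Define
$$W=V-V^0\ge0,\qquad c_b=V-r_b-M_bV\ge0,\qquad g=r_1+M_1V^0-V^0.$$
Here $g(u)$ is the gain from a single letter $1$ at $u$. With $xg$ denoting the coordinatewise product,
$$W=c_x+xg+M_xW.\tag{8}$$
Define $z_K$ as in Lemma 7 with these $c_0,c_1$. Then $z_U(x)=V(u_0)-V^x(u_0)$. The series for $G_K$ has nonnegative terms, so for every $K\ni u_0$, (3) and (7) give
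$$z_K(\tfrac12)\le z_U(\tfrac12)=O(\varepsilon).\tag{9}$$

The vector $\Phi=F_1-V^0$ satisfies $\Phi=\max\{M_0\Phi,g\}$ and $\Phi(u_0)=O(\varepsilon)$. Choose a constant $C>0$ such that $\theta=C\varepsilon$ satisfies $\Phi(u_0)\le\theta/4$, and set
$$K=\{u:g(u)\le\theta W(u)\}.$$
Since $g(u_0)\le\theta/4$ and $W(u_0)\to1$, we have $u_0\in K$.

*Step 1: the states in $K$.* For $u\notin K$, let
$$\nu(u)=\sum_{u'\in K}G_K(0)(u_0,u')M_0(u',u)$$
be the discounted weight of first leaving $K$ at $u$ when only zeros are read. From $\Phi\ge M_0\Phi$ and $\Phi\ge g$,
$$\theta/4\ge\Phi(u_0)\ge\sum_{u\notin K}\nu(u)g(u)\ge\theta\sum_{u\notin K}\nu(u)W(u).$$
By (8) with $x=0$,
$$z_K(0)=W(u_0)-\sum_{u\notin K}\nu(u)W(u)\ge\tfrac12.$$
Now (4), (5) and (9) give
$$\eta^{|K|}\le D_K(0)=O\big(\varepsilon D_K(\tfrac12)\big).\tag{10}$$

*Step 2: the states outside $K$.* Let $\kappa=\min\{1,\eta/(2m\theta)\}$. Take $x_u=\kappa/2$ on $K$ and $x_u=0$ elsewhere, and write $G=G_U(x)$. Split $g=g^+-g^-$ into its positive and negative parts, and put
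$$X=(G(xg^-))(u_0),\qquad Y=(G(xg^+))(u_0).$$
By (8), $z_U(x)=W(u_0)+X-Y$, and
$$\tilde W:=W+G(xg^-)=G(c_x+xg^+).$$

Decomposing paths at their first visit to $u$ shows that
$$G(u_0,u)G(u,u')\le G(u,u)G(u_0,u').$$
Multiply by $(c_x+xg^+)(u')\ge0$ and sum over $u'$. Since $W\le\tilde W$ and $G(u,u)\le1/\eta$, we get
$$G(u_0,u)W(u)\le\tilde W(u_0)/\eta=(W(u_0)+X)/\eta.$$
On $K$ we have $g^+\le\theta W$, so
$$Y\le\kappa\theta m\,(W(u_0)+X)/\eta\le(W(u_0)+X)/2.$$
Thus $z_U(x)\ge W(u_0)/2\ge1/3$. Then (5), (6) and (9) give $D_U(x)=O(\varepsilon^2)$.

When $D_K(x)$ is written as an average over the vertices of $[0,1]^K$, every vertex has weight at least $(\kappa/2)^{|K|}$. Hence $D_K(x)\ge\kappa^mD_K(\frac12)$. With (4), this yields
$$\eta^{m-|K|}\kappa^mD_K(\tfrac12)\le D_U(x)=O(\varepsilon^2).\tag{11}$$

Combining (10) and (11) gives $\kappa^m\eta^m=O(\varepsilon^3)$. Since $\kappa=\Theta(\eta^{\max\{0,1-e\}})$, the claim follows. ∎

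For a nonnegative scheme, each memory state has a risk of false acceptance and a risk of false rejection. We show that every pair of scales of these two risks requires its own memory state.

**Lemma 10.** *If a nonnegative scheme satisfies (2) on all MDPs, then $m\ge\lceil e\rceil^2$.*

*Proof.* Let $U_+=\{u:V(u)>0\}$, which contains $u_0$. Define transition matrices $\hat M_b$ on $U_+$ and two absorbing states $\top,\bot$. On letter $b$, the state $u$ moves to $u'\in U_+$ with probability $M_b(u,u')V(u')/V(u)$, to $\top$ with probability $r_b(u)/V(u)$, and otherwise to $\bot$. These are probabilities because $r_b\ge0$ and $r_b+M_bV\le V$.

The factors $V$ cancel along cycles. So, under any memoryless choice $x$ of letters, the expected number of visits to $u$ starting from $u$ is $G_{U_+}(x)(u,u)\le1/\eta$. The expected time to absorption is therefore at most $m/\eta$.

On $U_+$, put $f_n=F_n/V$ and $d=1-V^{1/2}/V$. Extend them by $f_n(\top)=d(\bot)=1$ and $f_n(\bot)=d(\top)=0$. These functions take values in $[0,1]$, and
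$$\hat M_0f_n\le f_n,\qquad\hat M_1f_n\le f_{n+1},\qquad\tfrac12(\hat M_0+\hat M_1)d=d.$$

Let $j=\lceil e\rceil$, choose $\delta>0$ with $(j-1)(1+2\delta)<e$, and set $f=\sum_{n\ge0}\eta^{\delta n}f_n$. Then
$$\hat M_0f\le f,\qquad\hat M_1f\le\eta^{-\delta}f,\qquad\hat M_0d\le2d.\tag{12}$$
The terms of $f$ with $n\ge e/\delta$ sum to $O(\varepsilon)$. Hence (3) and (7) give $f(u_0)=O(\varepsilon)$ and $d(u_0)=O(\varepsilon)$.

Fix $\alpha,\beta\in[0,e)$. Let $\bar f=f/\eta^\alpha$, $\bar d=d/\eta^\beta$, and
$$\Omega=\{u:\bar f(u)<1\text{ and }\bar d(u)<1\}.$$
This set contains $u_0$ and neither absorbing state. Choose the letter $0$ where $\bar f\ge\bar d$, and a fair random letter elsewhere. In both cases the larger of $\bar f,\bar d$ does not increase in expectation. By (12), one step therefore raises $\bar f+\bar d$ in expectation by at most $\eta^{-\delta}\min\{\bar f,\bar d\}$.

The sum starts at $o(1)$ and is at least $1$ on leaving $\Omega$. Adding the expected increments up to that time gives
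$$1\le o(1)+m\,\eta^{-1-\delta}\max_{u\in\Omega}\min\{\bar f(u),\bar d(u)\}.$$
For small $\eta$, some memory state $u$ thus satisfies
$$f(u)\in[\eta^{\alpha+1+2\delta},\eta^\alpha),\qquad d(u)\in[\eta^{\beta+1+2\delta},\eta^\beta).$$

Let $\alpha$ and $\beta$ range over $\{i(1+2\delta):0\le i<j\}$. The resulting $j^2$ rectangles are disjoint, so they give $j^2$ distinct memory states. ∎

*Proof of Theorem 1.* Unused memory states can always be added. By Lemmas 1 and 3, the grid machine with $\mu=\sqrt\lambda$ gives a nonnegative scheme of order at least $k/2$ with $k^2$ states. For $k=1$ this scheme is deterministic, so Lemma 6 gives (a). Taking $k=\lfloor\sqrt m\rfloor$ and applying Lemma 10 gives (b).

For (c), use the deposit machine with $k=\lfloor m/3\rfloor$ and $\mu=1/\ln(1/\eta)$. In every MDP, $N\mu\le1/2$ holds for small $\eta$, so the order is at least $k$ by Lemma 4. Conversely, Lemma 9 gives $e\le m/3$ whenever $e\ge1$, which proves the upper bound for $m\ge3$. For $m\le2$ it gives $e\le4/5$.

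Part (d) follows from Lemmas 5 and 8. ∎

None of these schemes uses any knowledge of the MDP, and all their rewards lie in $[-3,6]$. If $N$ and $T$ are known, logarithmic memory gives a logarithmic horizon.

**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $k=\lceil\log_2(4/\varepsilon)\rceil$. With $3k$ memory states and effective horizon $1/(1-\gamma)=12kNT$, the deposit machine achieves $p-\varepsilon\le v^\gamma\le p$.*

*Proof.* Take $\mu=1/(2N)$ and $\lambda=3k\eta=\mu/(2T)$ in Lemma 4. ∎

Accurate values also give good policies. Forcing a first action $a$ at $s$ amounts to starting from a new non-accepting copy of $s$ that has only this action. Hence Lemmas 3 and 4, with $T+1$ in place of $T$, bound the distance from the limit $Q(s,u_0,a)$ of Algorithm 1 to $\bar p(s,a)=\sum_{s'}P(s,a,s')p(s')$.

**Corollary 2.** *Suppose this distance is at most $\varepsilon$ for all $s,a$. Let $\pi$ choose uniformly among the actions within $2\varepsilon$ of $\max_aQ(s,u_0,a)$, and let $\tau$ be the time it takes to reach one of its BSCCs. Then*
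$$Pr_\pi(s\models\square\lozenge B)\ge p(s)-4\varepsilon\,\mathbb E_\pi[\tau].$$
*If $4\varepsilon$ is less than every positive gap $p(s)-\bar p(s,a)$, then $\pi$ is optimal.*

*Proof.* The policy uses every action of gap $0$, and only actions of gap at most $4\varepsilon$. Its BSCCs are thus closed under $\pi^*$, so $p=0$ on those disjoint from $B$. Its satisfaction probability is therefore at least $\mathbb E_\pi[p(s_\tau)]$. Each step before $\tau$ lowers the expectation of $p$ by the gap of the chosen action. ∎

**Remark 1.** Conversely, bias causes wrong decisions. Suppose a scheme gives the values $0$ and $1$ to the words $0^\omega$ and $1^\omega$, as all our constructions do, and has bias $\beta\ne0$ at $s$. Add an accepting sink, a rejecting sink and a new non-accepting initial state. Give the new state a copy of each action of $s$, which behaves as the original with probability $1/2$ and enters each sink with probability $1/4$. The best probability among these actions is $p'=p(s)/2+1/4$, and the best value is $p'+\beta/2$.

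Add one more action, which enters the accepting sink with probability $p'+\operatorname{sgn}(\beta)\min\{|\beta|,1\}/4$ and the rejecting sink otherwise. This probability lies strictly between $p'$ and $p'+\beta/2$. Every reward-optimal policy therefore loses at least $\min\{|\beta|,1\}/4$ in satisfaction probability. The construction preserves $N$ and raises $T$ by at most $1$. For such schemes, the barriers of Theorem 1(a)–(c) thus also apply to the worst-case policy loss over MDPs with bounded $N$ and $T$.

## IV. Case Studies

The numbers below come from exact formulas for the values and contain no sampling error.

### A. A Decoy and a Patrol

In the *decoy* chain, the robot starts in an accepting state. At each step it stays there with probability $1/2$ and otherwise falls into a rejecting trap, so $p=0$. In the *patrol* chain, each step is accepting independently with probability $1/2$, so $p=1$.

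With $\mu=1-\gamma_B$, the scheme of [4] has absolute biases $\mu/(1+\mu)$ and $\eta/(\mu+\eta)$ on these chains. The larger of the two is minimized at $\mu=\sqrt\eta$, where it equals $\sqrt\eta/(1+\sqrt\eta)$.

For the deposit machine, take $\mu=1/4$ and $\lambda=3k\eta$. Write $t=\lambda/(1+\lambda)$ and $w=\lambda/(\lambda+\mu)$. Its values are $-\frac3{10}t^k$ on the decoy and $(1-t^k)(1-2w^k)$ on the patrol. The table lists the larger absolute bias.

| Scheme | Memory states | $\gamma=0.999$ | $\gamma=0.99999$ |
|---|---|---|---|
| Two discounts, best $\gamma_B$ | 1 | $3.1\cdot10^{-2}$ | $3.2\cdot10^{-3}$ |
| Deposit, $k=1$ | 3 | $2.7\cdot10^{-2}$ | $2.7\cdot10^{-4}$ |
| Deposit, $k=2$ | 6 | $1.1\cdot10^{-3}$ | $1.2\cdot10^{-7}$ |
| Deposit, $k=3$ | 9 | $8.5\cdot10^{-5}$ | $9.4\cdot10^{-11}$ |

Here six memory states give a smaller bias than the two-discount scheme achieves with a horizon one hundred times longer.

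### B. A Robot That Can Wait

Suppose the robot may wait in a non-accepting state for as long as it likes, or pass once through an accepting state into a trap. Then $p=0$. The $2k$-state scheme of Lemma 5 has order $k$ on every MC, yet its optimal value here is $1$. The robot waits until it sees the watch phase begin, and then makes its single visit.

Under the deposit machine, the same behavior forfeits the deposit, and the optimal value is exactly $0$. Theorem 1 shows that protection against such timing costs exactly $k$ additional memory states when penalties are allowed, and $\Theta(k^2)$ when they are not.

## V. Conclusion

We showed that the square-root bias of the two-discount reward is optimal for deterministic finite memory, and that randomized memory removes this barrier. Order $k$ takes exactly $3k$ memory states in MDPs and $2k$ in MCs. With nonnegative rewards it takes between $k^2$ and $4k^2$ states in MDPs, and we have not determined the constant.

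The barriers concern the value of a single discounted problem whose reward reads the acceptance signal. They do not cover rewards that inspect MDP states or add actions, or estimates extrapolated from several separately solved problems.
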